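# Bounding the Momentum by the Diameter: A Short Proof of the Regret Bound for HyAdamC

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Choi stated a three-term regret bound for their optimizer HyAdamC. It concerns convex losses, weights that stay in a bounded set, and a first-momentum coefficient that takes the same value $\bar\beta<\sqrt{\beta_2}$ at every step. We prove this bound in a few lines by showing that its middle term alone is at least the regret. We take $\beta_1\ge 1/2$, the range in which the coefficient rule always produces an average. The stabilizing constant in the update is either zero, which gives the printed inequality, or is kept in the middle term. A second short argument allows projected steps and coefficients varying in $[\beta_{\min},\bar\beta]$, provided that $2\beta_{\min}\ge(1-\bar\beta)^2$. Examples with a positive initial accumulator show that this condition cannot simply be deleted, that a positive stabilizer cannot be left out of the bound, and that the average regret need not tend to zero.

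**Keywords:** first-order optimization; Adam optimization; HyAdamC; online convex optimization; regret bound

## 1. Introduction

Deep neural networks are commonly trained by Adam [1] and its variants. One such variant is HyAdamC, designed by Kim and Choi [2] for convolutional networks. It adapts the coefficient of the first momentum and rescales each step by three velocity control functions. Its main theoretical guarantee is an upper bound on the regret [2, Theorem 3].

Bounds of this form are usually proved by telescoping weighted squared distances and then estimating a sum of squared momenta. Both steps are problematic for HyAdamC. Its effective learning rates are not monotone, and its second momentum can be tiny while its first momentum is large.

Our proof uses neither step. A momentum is a displacement divided by a learning rate, and no displacement exceeds the diameter of the feasible set. A gradient, in turn, is a combination of two consecutive momenta. These observations lead to the following results for convex losses, under the conventions of Section 2.

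- First, we prove the bound under its stated hypotheses, a constant coefficient and bounded weights at all steps. Its first and third terms turn out to be unnecessary (Theorem 1).
- Second, we extend it to finite runs, projected steps, and varying coefficients with $2\beta_{\min}\ge(1-\bar\beta)^2$ (Theorem 2).
- Third, we give counterexamples that mark the limits of these results (Theorems 3 and 4). One of them shows that the rate $R_T/T=O(1/\sqrt T)$, asserted after the theorem in [2], does not follow from its hypotheses.

Section 2 specifies the algorithm and the bound, and Section 3 reviews earlier analyses. Section 4 contains the proofs and Section 5 the counterexamples. Sections 6 and 7 discuss and summarize the results.

## 2. Preliminaries

Let $F\subset\mathbb R^d$ have $\ell_\infty$-diameter at most $D$. Let $f_1,f_2,\dots$ be convex losses, and let $g_t$ be a subgradient of $f_t$ at the weight $w_t$. As in [3], convexity bounds the regret by

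$$
R_T:=\sup_{u\in F}\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\sup_{u\in F}\sum_{t=1}^T\langle g_t,w_t-u\rangle. \tag{1}
$$

Fix $\beta_1\in[1/2,1)$, $\beta_2\in(0,1)$, $\varepsilon>0$, $\varepsilon'\ge0$, and learning rates $\alpha_t>0$. Starting from $m_0=v_0=0$ and an accumulator $Q_0\ge0$, HyAdamC [2, Algorithm 2] computes

$$
e_t=g_t-m_{t-1},\qquad q_t=2d\Big(d+\sum_{i=1}^d\frac{e_{t,i}^2}{v_{t-1,i}+\varepsilon}\Big)^{-1}\in(0,2], \tag{2}
$$

$$
\beta_{1,t}=\frac{Q_{t-1}}{Q_{t-1}+q_t},\qquad Q_t=\Big(2-\frac1{\beta_1}\Big)Q_{t-1}+q_t, \tag{3}
$$

$$
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\beta_{1,t}^2e_t^2, \tag{4}
$$

$$
w_{t+1,i}=w_{t,i}-\frac{m_{t,i}}{p_{t,i}},\qquad p_{t,i}=\frac{(1-\beta_1^t)(\sqrt{v_{t,i}}+\varepsilon')}{\alpha_t\,\eta_{I,t}\,\eta_{S,t,i}}. \tag{5}
$$

We have shifted indices so that $m_t,v_t,Q_t$ are the values after step $t$.

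The short-term velocity factor $\eta_{S,t,i}$ is a value of the logistic function. The initial-term factor $\eta_{I,t}$ is the warm-up factor of [4]. To define it, put $\rho_\infty=2/(1-\beta_2)-1$, $\rho_t=\rho_\infty-2t\beta_2^t/(1-\beta_2^t)$, and $\phi(\rho)=\rho-6+8/\rho$. Then $\eta_{I,t}=\sqrt{(1-\beta_2^t)\phi(\rho_t)/\phi(\rho_\infty)}$ if $\rho_t>4$, and $\eta_{I,t}=1$ otherwise. Since $\phi$ is positive and increasing on $(4,\infty)$, both velocity factors lie in $(0,1]$.

With the bias-corrected second momentum $\hat v_t=v_t/(1-\beta_2^t)$, define

$$
h_{t,i}=\frac{\sqrt{\hat v_{t,i}}+\varepsilon'}{\alpha_t\,\eta_{I,t}\,\eta_{S,t,i}}\ \ge\ p_{t,i},\qquad H_T=\sum_{t=1}^T\sum_{i=1}^dh_{t,i}. \tag{6}
$$

Write $\bar\beta$ for the quantity $\bar\beta_w$ of [2], and let $\beta_{\min}=\min_{t\le T}\beta_{1,t}$ and $\gamma=\bar\beta/\sqrt{\beta_2}$. Kim and Choi assume $w_t\in F$, $\beta_{1,t}=\bar\beta$, $\alpha_t=\alpha/t$, and bounded gradients. Their bound is

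$$
R_T\le A_T+B_T+C_T, \tag{7}
$$

where

$$
A_T=\frac{D^2}{\alpha_T(1-\bar\beta)}\sum_{i=1}^d\sqrt{\hat v_{T,i}},\qquad
B_T=\frac{D^2}{(1-\bar\beta)^2}\sum_{t=1}^T\sum_{i=1}^d\beta_{1,t}h_{t,i},
$$

$$
C_T=\frac{\alpha\sqrt{1+\log T}}{(1-\bar\beta)^2\beta_{\min}(1-\gamma)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2 .
$$

Three points are left implicit in [2], and we fix them as follows.

- **Parameters.** We take $\beta_1\ge1/2$ because otherwise $Q_t$ can become negative and $\beta_{1,t}$ can be undefined or leave $[0,1]$. The value used in [2] is $0.9$. In (7) we take $\gamma<1$, as in [5], so that the factor $1-\gamma$ is positive.
- **Stabilizer.** The printed bound contains no stabilizer and is exactly (7) with $\varepsilon'=0$. The implemented algorithm has $\varepsilon'=\varepsilon$. We treat all $\varepsilon'\ge0$ together. Theorem 3 shows that a positive $\varepsilon'$ must appear in the bound.
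- **Initialization.** Algorithm 2 of [2] starts with $Q_0=0$. Then $\beta_{\min}=0$ and (7) gives no finite bound. TAdam [5], the source of rule (3), uses $Q_0=\beta_1/(1-\beta_1)$. We allow every $Q_0>0$, and also $Q_0=0$ when $\varepsilon'>0$. With these choices, $p_{t,i}=0$ forces $m_{t,i}=0$, and such a coordinate does not move.

## 3. Related Work

### 3.1. Regret Analysis of Adam-Based Methods

Kim and Choi describe their proof as an adaptation of those of Zinkevich [3], of Ilboudo et al. for TAdam [5], and of Reddi et al. for AMSGrad [6]. It appears in a supplementary file that we have not been able to consult, so our comparisons refer to this underlying method. Tran and Le [7] write the method out in full and repair an error in its handling of varying coefficients.

The simplest version of this analysis known to us, and the work closest to ours, is due to Alacaoglu et al. [8]. Their Section 3.1 expresses the momentum of an unprojected method through its displacement. Their Lemma 1 regroups the regret in terms of momenta. We use both ideas. They go on to telescope, using the monotone second momentum of AMSGrad, and obtain sublinear regret. Ilboudo et al. [9] give a regret bound without the AMSGrad modification for a different optimizer, AdaTerm. We know of no later proof of (7) itself.

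Our second proof treats $m_{t-1}$ as a prediction of $g_t$. Separating a gradient into a prediction and an error is standard in optimistic online learning [10], and Wang et al. [11] use it for AMSGrad. It suits HyAdamC because $v_t$ averages squared prediction errors, as in AdaBelief [12].

### 3.2. Nonconvergence Results

Reddi et al. [6] showed that projected Adam can have nonvanishing average regret. Heilman and Mohanty [13] extended this to all $\beta_1,\beta_2\in[0,1)$. Our examples also use linear losses, but they must keep the adaptive coefficient constant and the weights bounded without a projection.

## 4. Proposed Method

### 4.1. Bounding the Momentum by the Diameter

**Lemma 1.** *If $w_1,\dots,w_{T+1}\in F$ and $\beta_{1,t}\le\bar\beta<1$ for $t\le T$, then $R_T\le D^2H_T/(1-\bar\beta)$.*

**Proof.** Fix $u\in F$ and one coordinate, whose index we omit, and put $x_t=w_t-u$. By (5) and (6),

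$$
|m_t|=p_t|w_t-w_{t+1}|\le Dh_t .
$$

By (4), $(1-\bar\beta)g_t=a_tm_t-b_tm_{t-1}$, where $a_t=(1-\bar\beta)/(1-\beta_{1,t})$ and $b_t=\beta_{1,t}a_t$ lie in $[0,1]$. Setting $b_{T+1}=0$ and using $m_0=0$, we get

$$
(1-\bar\beta)\sum_{t=1}^Tg_tx_t=\sum_{t=1}^Tm_t\,(a_tx_t-b_{t+1}x_{t+1})\le D^2\sum_{t=1}^Th_t .
$$

Indeed, $a_tx_t-b_{t+1}x_{t+1}$ is a convex combination of $0$, $x_t$, $-x_{t+1}$ and $x_t-x_{t+1}$, each of absolute value at most $D$. Sum over the coordinates and apply (1). □

### 4.2. Regret Bound Analysis

**Theorem 1** (Theorem 3 of [2]). *In the setting of Section 2, let $\alpha_t=\alpha/t$ and $0<\bar\beta<\sqrt{\beta_2}$. Suppose that $w_t\in F$ and $\beta_{1,t}=\bar\beta$ for all $t\ge1$. Then $R_T\le B_T$ for every $T$. In particular, (7) holds.*

**Proof.** By (3), $q_t=(1/\bar\beta-1)Q_{t-1}$, and hence $Q_t=(1+1/\bar\beta-1/\beta_1)Q_{t-1}$. So $(q_t)$ is a geometric sequence in $(0,2]$, and its ratio is at most $1$. This gives $\bar\beta\ge\beta_1\ge1/2$. By Lemma 1,

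$$
R_T\le\frac{D^2H_T}{1-\bar\beta}\le\frac{\bar\beta\,D^2H_T}{(1-\bar\beta)^2}=B_T .
$$

Finally, $A_T,C_T\ge0$. □

This completes the proof of the stated bound. It uses no bound on the gradients, and the inequality $R_T\le B_T$ holds for any positive learning rates.

### 4.3. Finite Runs, Varying Coefficients, and Projections

The presence of $\beta_{\min}$ in (7) suggests allowing the coefficients to vary below $\bar\beta$. One may also impose the hypotheses only up to time $T$, or enforce $w_t\in F$ by a projection. The next theorem covers these variants. For closed convex $F$, a *projected step* replaces (5) by

$$
w_{t+1}\in\operatorname*{argmin}_{w\in F}\Big\{\langle m_t,w\rangle+\frac12\sum_{i=1}^dp_{t,i}(w_i-w_{t,i})^2\Big\}. \tag{8}
$$

**Theorem 2.** *In the setting of Section 2, let the steps be given by (5) or (8), with $\alpha_t=\alpha/t$ or $\alpha_t=\alpha/\sqrt t$. Suppose that $w_t\in F$ and $\beta_{1,t}\le\bar\beta<\sqrt{\beta_2}$ for $t\le T$, and that*

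$$
2\beta_{\min}\ge(1-\bar\beta)^2. \tag{9}
$$

*Then $R_T\le B_T+C_T$. In particular, (7) holds.*

**Proof.** Fix $u\in F$ and write $g_t=m_{t-1}+e_t$. For $t\ge2$,

$$
\langle m_{t-1},w_t-u\rangle\le\sum_ip_{t-1,i}(w_{t-1,i}-w_{t,i})(w_{t,i}-u_i)\le\frac{D^2}4\sum_ih_{t-1,i}.
$$

The first inequality is an equality for (5) and is the optimality condition for (8). The second uses $xy\le(x+y)^2/4$.

Put $\kappa=\beta_{\min}\sqrt{1-\beta_2}$. By (4) and (6), $\kappa|e_{t,i}|\le\sqrt{v_{t,i}}\le\alpha_th_{t,i}$. Therefore

$$
D|e_{t,i}|\le D\sqrt{h_{t,i}\,\alpha_t|e_{t,i}|/\kappa}\le\frac{D^2}4h_{t,i}+\frac{\alpha_t|e_{t,i}|}{\kappa}.
$$

Inserting both estimates into (1) gives

$$
R_T\le\frac{D^2}2H_T+\frac1\kappa\sum_{t=1}^T\alpha_t\|e_t\|_1. \tag{10}
$$

By (9), the first term is at most $B_T$.

For the second term, let $M=\sum_{t\le T}\alpha_t\|m_{t-1}\|_1$ and $S=\sum_{t\le T}\alpha_t\|g_t\|_1$. Since $\alpha_t$ decreases and $m_0=0$, Equation (4) gives $M\le\sum_{t\le T}\alpha_t\|m_t\|_1\le\bar\beta M+S$. By the Cauchy–Schwarz inequality,

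$$
\sum_{t=1}^T\alpha_t\|e_t\|_1\le S+M\le\frac{2-\bar\beta}{1-\bar\beta}\,\alpha\sqrt{1+\log T}\sum_i\|g_{1:T,i}\|_2 .
$$

Condition (9) forces $\bar\beta>1/4$, and $\gamma\ge\bar\beta$. Hence $(2-\bar\beta)(1-\bar\beta)(1-\gamma)\le\frac74\cdot\frac34\cdot\frac34<1$, so the second term of (10) is at most $C_T$. □

For $\bar\beta\ge0.9$, condition (9) holds as soon as $\beta_{\min}\ge0.005$. It also holds whenever the coefficient is constant up to time $T$ and $Q_0\ge1$, as with the TAdam initialization. In that case $\bar\beta=\beta_{1,1}\ge Q_0/(Q_0+2)\ge1/3$.

## 5. Counterexamples

### 5.1. Settings

The proofs above do not depend on this section. We use unprojected steps, linear losses $f_t(w)=\langle g_t,w\rangle$, the cube $F=[-D/2,D/2]^d$, $w_1=0$, and $\alpha_t=\alpha/t$. The parameters are those of [2]: $\alpha=10^{-3}$, $\beta_1=0.9$, $\beta_2=0.99$, and $\varepsilon=10^{-8}$.

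We take the model HyAdamC-Basic, for which $\eta_{S,t,i}\ge1/2$. The factors $\eta_{I,t}$ are positive and tend to $1$, so they are also bounded away from zero. All implied constants below are absolute.

### 5.2. The Stabilizer and the Average Regret

**Theorem 3.** *Let $\varepsilon'=\varepsilon$ and $d=1$. For suitable $D$ and $Q_0>0$, there is a run with bounded gradients that satisfies the hypotheses of Theorem 1 and has both of the following properties:*

*(a) for some $T$, inequality (7) fails if $\varepsilon'$ is omitted from $B_T$;*

*(b) $\limsup_{T\to\infty}R_T/T>0$.*

**Proof.** We choose $D$ small, then an integer $N\ge5$ large, and then $s>0$ small. Keep a target $\tau$, initially $Ns$. At the start of step $t$, set $\tau=-Ns$ if $w_t\le-D/8$, set $\tau=Ns$ if $w_t\ge D/8$, and otherwise leave it unchanged. Define

$$
g_t=m_{t-1}+e_t,\qquad e_t=\pm s\sqrt{1+v_{t-1}/\varepsilon},
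$$

with the plus sign exactly when $m_{t-1}<\tau$. Then $q_t=2/(1+s^2/\varepsilon)$ is constant, and $Q_0=9q_1$ gives $\beta_{1,t}=0.9$ for all $t$.

If $4s^2\le3\varepsilon$, induction gives $s\le|e_t|\le2s$ and $v_t\le\hat v_t\le4s^2$. Thus each step moves the momentum in the direction of $\tau$ by between $0.1s$ and $0.2s$. It follows that $|m_t|\le(N+0.2)s$, that $|g_t|\le2Ns$, and that

$$
|w_{t+1}-w_t|\le\delta/t,\qquad\delta:=20\alpha Ns/\varepsilon .
$$

Call a maximal interval of steps with constant target a *phase*. After the first $21N$ steps of a phase, $m_{t-1}$ and $m_t$ are within $0.2s$ of $\tau$. For the rest of the phase, $m_t$ and $g_t$ therefore have the sign of $\tau$, and $|g_t|\ge Ns/2$. In particular, the weight moves toward the threshold that ends the phase. Hence $|w_t|\le D/8+(21N+1)\delta\le D/4$ for all $t$, once $s$ is small.

(a) For $t\le N$, the target is $Ns$ and $e_t\ge s$, so $g_t\ge ts/10$. Comparison with $u=-D/2$ gives $R_N\ge DN^2s/80$. Without $\varepsilon'$, the right side of (7) at $T=N$ is

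$$
O\big((D^2N^2+N^{3/2}\sqrt{\log N})\,s\big).
$$

This is less than $DN^2s/80$ for small $D$ and large $N$.

(b) During a finite phase $[a,b]$, the weight travels at least $D/8$. Thus $\delta b/a\ge D/8$, and $b\ge100a$ for small $s$. Let $T$ be the end of a late phase, or any large time if the last phase is infinite. Take $u=-\operatorname{sign}(\tau)D/2$ for the target of that phase. At least $0.98T$ steps have $g_t(w_t-u)\ge NsD/8$, and every other step contributes at least $-2NsD$. Hence $R_T\ge0.08NsD\,T$ for arbitrarily large $T$. □

### 5.3. Very Small Coefficients

**Theorem 4.** *Let $\varepsilon'=0$. For every sufficiently large $T$, there is a run of length $T$, with $d=T$, a small $Q_0>0$ and a constant coefficient, that satisfies all hypotheses of Theorem 2 except (9) and violates (7).*

**Proof.** Put

$$
\theta=\sqrt{\beta_2},\qquad\beta=\theta^T,\qquad r=1+\frac1\beta-\frac1{\beta_1},\qquad Q_0=\frac{\beta\,r^{1-T}}{1-\beta},\qquad D=\frac{\alpha}{\beta^2\sqrt T},
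$$

and let $c_j=\sqrt{\varepsilon d\,(2r^{T-j}-1)}$ for $1\le j\le T$. Let $g_{t,j}$ equal $0$ for $t<j$, $c_j$ for $t=j$, and $(1-\beta)c_j$ for $t>j$.

Induction in (2)–(4) shows that the only nonzero entry of $e_t$ is $e_{t,t}=c_t$, that $q_t=r^{t-T}$, and that $\beta_{1,t}=\beta$. We take $\bar\beta=\beta$. For $t\ge j$,

$$
m_{t,j}=(1-\beta)c_j,\qquad\sqrt{v_{t,j}}=0.1\,\beta c_j\theta^{t-j}.
$$

Each coordinate therefore travels at most $(100\alpha/\beta)\sum_{t\le T}\theta^{-t}/t=O(D/\sqrt T)$, which is below $D/4$ for large $T$. All gradient entries are nonnegative, so comparison with $u=(-D/2,\dots,-D/2)$ gives $R_T\ge(1-\beta)c_1DT/4$.

On the other hand, $c_j\le c_1r^{(1-j)/2}$ and $r\to\infty$. Hence $\sum_jc_j=O(c_1)$ and $\sum_j\sqrt{\hat v_{t,j}}=O(\beta c_1\theta^t)$. Substitution gives

$$
A_T=O(c_1D\sqrt T),\qquad B_T=O(c_1D/\sqrt T),\qquad C_T=O(c_1D\,\theta^TT\sqrt{\log T}).
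$$

Their sum is $o(c_1DT)$, so (7) fails. □

## 6. Discussions

- **Simplicity.** The standard argument [6,7] expands a weighted squared distance, applies Young's inequality, and telescopes under a monotonicity condition. It then estimates $\sum_t\alpha_tm_{t,i}^2/\sqrt{\hat v_{t,i}}$ by unrolling both momenta. The streamlined argument of [8] retains the last two steps. Theorem 1 needs one regrouping of a sum and the fact that a bounded positive geometric sequence has ratio at most $1$.
- **Scope.** Lemma 1 needs no lower bound on the coefficients. For weights in $F$, it therefore gives a finite bound even for the initialization $Q_0=0$, where (7) gives none. For varying coefficients, we claim (7) only under (9), and we have not determined the weakest such condition.
- **Meaning of the bound.** The proof is short because $B_T$ is large. With $\alpha_t=\alpha/t$, it grows at least like $T^2$ whenever the coefficient and $\hat v_t$ stay away from zero. Alacaoglu et al. [8] make the corresponding observation for AMSGrad. Theorem 3(b) shows that the hypotheses of Theorem 1 do not imply vanishing average regret, even with bounded gradients. This has no bearing on the experimental findings of [2].

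## 7. Conclusions

For a constant coefficient and bounded weights, under the conventions of Section 2, the regret bound of HyAdamC follows from bounding each momentum by the diameter times the inverse learning rate. Only the middle term of the bound is needed. Under condition (9), a second elementary argument covers finite runs, varying coefficients, and projections. A sublinear regret guarantee would require further assumptions or a change to the algorithm.

## References

1. Kingma, D.P.; Ba, J. Adam: A Method for Stochastic Optimization. *arXiv* **2014**, arXiv:1412.6980.
2. Kim, K.-S.; Choi, Y.-S. HyAdamC: A New Adam-Based Hybrid Optimization Algorithm for Convolution Neural Networks. *Sensors* **2021**, *21*, 4054.
3. Zinkevich, M. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In Proceedings of ICML, 2003; pp. 928–936.
4. Liu, L.; Jiang, H.; He, P.; Chen, W.; Liu, X.; Gao, J.; Han, J. On the Variance of the Adaptive Learning Rate and Beyond. *arXiv* **2019**, arXiv:1908.03265.
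5. Ilboudo, W.E.L.; Kobayashi, T.; Sugimoto, K. TAdam: A Robust Stochastic Gradient Optimizer. *arXiv* **2020**, arXiv:2003.00179.
6. Reddi, S.J.; Kale, S.; Kumar, S. On the Convergence of Adam and Beyond. *arXiv* **2019**, arXiv:1904.09237.
7. Tran, T.P.; Le, T.P. On the Convergence Proof of AMSGrad and a New Version. *arXiv* **2019**, arXiv:1904.03590.
8. Alacaoglu, A.; Malitsky, Y.; Mertikopoulos, P.; Cevher, V. A New Regret Analysis for Adam-Type Algorithms. In Proceedings of ICML, 2020; arXiv:2003.09729.
9. Ilboudo, W.E.L.; Kobayashi, T.; Matsubara, T. AdaTerm: Adaptive T-Distribution Estimated Robust Moments for Noise-Robust Stochastic Gradient Optimization. *arXiv* **2022**, arXiv:2201.06714.
10. Rakhlin, A.; Sridharan, K. Online Learning with Predictable Sequences. In Proceedings of COLT, 2013.
11. Wang, J.-K.; Li, X.; Karimi, B.; Li, P. An Optimistic Acceleration of AMSGrad for Nonconvex Optimization. *arXiv* **2019**, arXiv:1903.01435.
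12. Zhuang, J.; Tang, T.; Ding, Y.; Tatikonda, S.; Dvornek, N.; Papademetris, X.; Duncan, J.S. AdaBelief Optimizer: Adapting Stepsizes by the Belief in Observed Gradients. *arXiv* **2020**, arXiv:2010.07468.
13. Heilman, S.; Mohanty, S. On the Convergence of Adam, Revisited. *arXiv* **2026**, arXiv:2607.03519.
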